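# RETHINK THE PROOF OF MAXIMUM STATE ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent without extrinsic rewards can explore by maximizing the entropy of the states it visits. MaxEnt-Veritas does this by training policies on kNN rewards and mixing them uniformly. The main theorem of *Rethink Maximum State Entropy* bounds its suboptimality by roughly $(B+\beta\ln T)/T$, plus the average estimation and training errors. That proof, like the shortest versions of it we know, combines a descent lemma, a separate estimate for the oracle errors, and a recurrence.

In this paper, we prove the theorem by differentiating one function. If each new policy enters the mixture gradually, the movement of the mixture is just additional error in the density estimate. One Lipschitz estimate and one integration then give the bound, with no descent lemma, recurrence or harmonic sum. We recover the stated tolerance with its constants, and we justify an initial-gap estimate that the original proof leaves unproved.

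## 1 INTRODUCTION

State entropy is a standard objective for reward-free exploration in reinforcement learning (RL). Hazan et al. (2019) maximize it by applying the Frank–Wolfe method to state distributions, and Liu & Abbeel (2021) maximize it with $k$-nearest-neighbor (kNN) rewards. *Rethink Maximum State Entropy* (Anonymous, n.d.), hereafter the source paper, combines the two into MaxEnt-Veritas (MaxEnt-V), shown in Algorithm 1.

---

**Algorithm 1** MaxEnt-V (Algorithm 2 of the source paper).

**Require:** an initial policy $\pi_0$; states of dimension $p$.

1. **for** $t=0,1,\dots,T$ **do**
2. &emsp;Collect states from the uniform mixture of $\pi_0,\dots,\pi_t$.
3. &emsp;Set $r_t(s)=\ln\|s-s^{k\mathrm{NN}}\|_2^p$, with neighbors taken among these states.
4. &emsp;Train $\pi_{t+1}$ on the fixed reward $r_t$.
5. **end for**
6. **return** the uniform mixture of $\pi_0,\dots,\pi_{T+1}$.

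---

Two kinds of analysis bear on this algorithm. The discrete analysis (Freund & Grigas, 2016; Hazan et al., 2019; Richtárik & Tovmasyan, 2026), which the source paper follows, has three stages besides concavity:

- **(D1)** a descent lemma controls the curvature over one step;
- **(D2)** a second smoothness estimate transfers the training guarantee from the estimated distribution to the true one;
- **(D3)** the resulting recurrence is unrolled and a harmonic sum is bounded.

The continuous analysis (Jaćimović & Geary, 1999; Diakonikolas & Orecchia, 2019) needs only one derivative, but it describes an idealized agent that is retrained at every instant. Can this shorter analysis be applied to the actual algorithm without losing anything?

It can. We pass a path exactly through the mixtures of Algorithm 1. At every point of the path, the policy being added is nearly optimal for a slightly outdated density estimate. **An outdated estimate is simply an inaccurate one, and the theorem must handle inaccurate estimates anyway.** Thus **D2** absorbs **D1**, and integration replaces **D3**. Our contributions are:

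- a proof of the main theorem of the source paper, at full strength, whose core is one derivative followed by two inequalities;
- a short proof that the initial gap fits within the stated tolerance, which a gradient bound alone does not ensure.

The rate and the idealized continuous-time computation are known. What we add is the proof for the discrete, inexact algorithm.

## 2 PRELIMINARY

**Induced state distributions:** Consider a Markov decision process with discount $\gamma\in[0,1)$. As in the source paper's proof, state distributions are probability vectors on a finite set $\mathcal S$. A policy $\pi$ induces $d_\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^iP(s_i=s\mid\pi)$, and its value for a reward $r$ is $\langle r,d_\pi\rangle$. Any two probability vectors satisfy

$$\|d-d'\|_\infty\le1,\qquad \|d-d'\|_1\le2. \tag{1}$$

**Uniform mixtures:** The uniform mixture of $\pi_0,\dots,\pi_t$ induces

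$$m_t=\frac{d_{\pi_0}+\dots+d_{\pi_t}}{t+1}.$$

Its kNN density estimate (Singh et al., 2003) is $\hat m_t(s)=c_t/\|s-s^{k\mathrm{NN}}\|_2^p$, where $c_t>0$ does not depend on $s$.

**Reward functional:** The objective is the entropy $R(d)=-\sum_s d(s)\ln d(s)$, which the source paper writes as $H_{k\mathrm{NN}}$ when the density is estimated by kNN. It is concave, and it is *symmetric*, meaning unchanged when the states are permuted. The source paper assumes that $R$ is $\beta$-smooth and $B$-bounded:

$$\|\nabla R(X)-\nabla R(Y)\|_\infty\le\beta\|X-Y\|_\infty,\qquad \|\nabla R(X)\|_\infty\le B. \tag{2}$$

We require (2) only on a convex, permutation-invariant set $K$ containing every $d_\pi$ and $\hat m_t$. This adds no hypothesis. Indeed, the source paper also assumes $\nabla^2R\succeq-\beta\mathbb I$. The points satisfying this and the gradient bound form the cube $\{X: X(s)\ge1/\beta,\ |1+\ln X(s)|\le B\text{ for all }s\}$, on which (2) holds.

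Let $d^*$ maximize $R$ among the induced distributions, and put $\Delta_t=R(d^*)-R(m_t)$.

### 2.1 THE GUARANTEE FOR MAXENT-V

Iteration $t$ has estimation error $\varepsilon_{0,t}$ and training error $\varepsilon_{1,t}$ if

$$\|\hat m_t-m_t\|_\infty\le\varepsilon_{0,t},\qquad \langle r_t,d_{\pi_{t+1}}\rangle\ge\max_\pi\,\langle r_t,d_\pi\rangle-\varepsilon_{1,t}. \tag{3}$$

Write $\bar\varepsilon_j=\frac1{T+2}\sum_{t=0}^T\varepsilon_{j,t}$ for $j=0,1$. The source paper's Theorem 1 asserts that $\Delta_{T+1}\le\varepsilon$, where

$$\varepsilon=\frac{B}{T+2}+2\beta\bar\varepsilon_0+\bar\varepsilon_1+\frac{\beta}{T+2}\big[\rho+\ln(T+2)+\epsilon_{T+2}\big]. \tag{4}$$

Here $\rho=0.577\ldots$ is the Euler–Mascheroni constant, and $\epsilon_n\in[0,1/(8n^2)]$ is a remainder from the expansion of the harmonic numbers.

Where the source paper's conventions vary, we follow its proof. Thus $d_\pi$ has total mass one, the loop includes $t=T$, and the training error refers to the reward with exponent $p$, as in its Eq. (24).

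### 2.2 THE DISCRETE PROOF

For comparison only, we recall the most economical earlier argument we know. It is the telescoping of Freund & Grigas (2016, Bound 3.2) and Richtárik & Tovmasyan (2026, Theorem 4 and Eq. (29)), with the oracle estimate of Hazan et al. (2019). With $v=d_{\pi_{t+1}}$, one proves in turn

$$\begin{aligned}
&\textbf{(D1)} && R(m_{t+1})\ge R(m_t)+\tfrac1{t+2}\langle\nabla R(m_t),v-m_t\rangle-\tfrac{\beta}{(t+2)^2},\\
&\textbf{(D2)} && \langle\nabla R(m_t),d^*-v\rangle\le\varepsilon_{1,t}+2\beta\varepsilon_{0,t},\\
&\textbf{(D3)} && (t+2)\Delta_{t+1}\le(t+1)\Delta_t+\varepsilon_{1,t}+2\beta\varepsilon_{0,t}+\tfrac{\beta}{t+2}.
\end{aligned}$$

One then sums over $t$ and compares the harmonic sum with a logarithm. Deriving **D1** from (2) takes an integration, a Lipschitz estimate and a diameter bound of its own. Our proof uses none of these three inequalities.

## 3 ANALYSIS OF THE HYPOTHESES

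Any proof of (4) must relate the reward to $R$ and must bound the initial gap. We settle these two points first. The first is the observation behind Proposition 1 of the source paper, which we rederive.

**Proposition 1** *Under (3), we have $\langle\nabla R(\hat m_t),\,d^*-d_{\pi_{t+1}}\rangle\le\varepsilon_{1,t}$.*

Indeed, $\nabla R(\hat m_t)(s)=-\ln\hat m_t(s)-1=r_t(s)-\ln c_t-1$. A constant vector is orthogonal to a difference of probability vectors, so the claim follows from (3). $\square$

For the second point, the source paper replaces $\Delta_0$ by $B$ without proof. For a general concave functional, (2) gives only $\Delta_0\le2B$, and (4) can fail. For example, take two states, let the action choose the next state, and start in state 2 with a policy $\pi_0$ that stays there. For $R(d)=B(d(1)-d(2))$ we may take $\beta=0$. Exact training on $\nabla R$ gives $\Delta_{T+1}=2\gamma B/(T+2)$, which exceeds (4) when $\gamma>1/2$.

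The symmetry of entropy supplies what is missing.

**Proposition 2** *If $R$ is concave and symmetric and satisfies (2), then $\Delta_0\le\min\{2B,\beta\}\le B+\beta/2$.*

The proof is in Appendix A.1.1.

## 4 MAXENT-VERITAS WITH A FRACTIONAL NUMBER OF POLICIES

**Theorem 1** *Assume (2), and run Algorithm 1 with errors as in (3). For every $T\ge0$,*

$$\max_\pi R(d_\pi)-R(m_{T+1})\ \le\ \frac{\Delta_0+\beta\ln(T+2)}{T+2}+2\beta\bar\varepsilon_0+\bar\varepsilon_1\ \le\ \varepsilon, \tag{5}$$

*where $\varepsilon$ is the tolerance (4).*

The proof, in Appendix A.1.2, lets the number of policies be a real number $\tau$. The mixture $x(\tau)$ gives weight one to each earlier policy and a weight $\lambda\in[0,1]$ to the newest. By concavity, the total entropy deficit $\tau\,[R(d^*)-R(x(\tau))]$ grows no faster than the suboptimality of the newest policy for the reward $\nabla R(x(\tau))$. That policy was trained on a density estimate within $\varepsilon_{0,t}+\lambda/\tau$ of $x(\tau)$, so its suboptimality is at most

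$$\varepsilon_{1,t}+2\beta\,(\varepsilon_{0,t}+\lambda/\tau).$$

Integrating this expression gives (5).

Compared with Section 2.2, the Lipschitz estimate is made once instead of twice. A single integration replaces the one inside the descent lemma, the telescoping, and the comparison of a sum with a logarithm. The proof also explains the constants. The terms $2\beta\bar\varepsilon_0$ and $\beta\ln(T+2)$ come from the same inequality, and the second loses its factor 2 because the age $\lambda$ of the estimate averages $1/2$.

The first inequality in (5) uses neither symmetry nor $B$. It holds for every concave $\beta$-smooth functional when the agent is trained on $\nabla R(\hat m_t)$. In particular, if "$B$-bounded" is taken to mean $\Delta_0\le B$, as the source paper uses it, then (4) holds for all such functionals and Proposition 2 is not needed.

## 5 RELATED WORKS

**Discrete Analyses** MaxEnt-V is the method of Frank & Wolfe (1956) with step size $1/(t+2)$ and inexact oracles. Freund & Grigas (2016) give the $O(\ln T/T)$ rate for simple averaging and also treat approximate gradients and subproblems. Richtárik & Tovmasyan (2026) give a recent short account. The oracle model, the hypotheses (2) and the Lipschitz estimate for the density error come from Hazan et al. (2019). We reuse that estimate at a moving point. The discrete route also yields the first inequality in (5), so we claim no new rate.

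**Continuous-Time Analyses** The closest work is on the Frank–Wolfe flow, in which the linear subproblem is solved exactly at every instant (Jaćimović & Geary, 1999; Diakonikolas & Orecchia, 2019, Example 2.1; Chen et al., 2021, Proposition 3.1). Differentiating a time-weighted gap and applying concavity is their argument. It has counterparts in continuous-time fictitious play (Harris, 1998) and, in discrete form, in anytime online-to-batch conversion (Cutkosky, 2019). Diakonikolas & Orecchia and Chen et al. regard the algorithm as a discretization of the flow and analyze it separately. Our path contains the actual iterates, so no second analysis is needed.

**Interpolation and Delay** Viewing interpolated iterates as a perturbed flow is standard in stochastic approximation (Benaïm et al., 2005). Hough (2026) uses this view to prove asymptotic convergence of Frank–Wolfe for monotone variational inequalities, and notes that discontinuity of the oracle obstructs the transfer of rates. In our narrower setting of concave maximization, only the value of the oracle's answer matters, and this value is stable under perturbation. Charging a delay as an oracle error is also a familiar device; see, for example, Harks (2026).

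## 6 CONCLUSION

The guarantee for MaxEnt-V follows from one differential inequality along the running average of its policies. The movement of the mixture between reward updates counts as estimation error, and its integral is the logarithmic term. Together with a symmetry argument for the initial gap, this proves the stated tolerance in full.

## REFERENCES

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review, n.d.

Michel Benaïm, Josef Hofbauer, and Sylvain Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

Zhaoyue Chen, Mokhwa Lee, and Yifan Sun. Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. *arXiv:2106.05753*, 2021.

Ashok Cutkosky. Anytime online-to-batch, optimism and acceleration. In *International Conference on Machine Learning*, 2019.

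Jelena Diakonikolas and Lorenzo Orecchia. The approximate duality gap technique: A unified theory of first-order methods. *SIAM Journal on Optimization*, 29(1):660–689, 2019.

Marguerite Frank and Philip Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3(1–2):95–110, 1956.

Robert M. Freund and Paul Grigas. New analysis and results for the Frank–Wolfe method. *Mathematical Programming*, 155(1–2):199–230, 2016. Numbering as in arXiv:1307.0873.

Tobias Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. *arXiv:2610.17127*, 2026.

Christopher Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22(2):238–259, 1998.

Elad Hazan, Sham Kakade, Karan Singh, and Abby Van Soest. Provably efficient maximum entropy exploration. In *International Conference on Machine Learning*, pp. 2681–2691, 2019.

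Matthew Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. *arXiv:2603.12104*, 2026.

M. Jaćimović and A. Geary. A continuous conditional gradient method. *Yugoslav Journal of Operations Research*, 9(2):169–182, 1999.

Hao Liu and Pieter Abbeel. Behavior from the void: Unsupervised active pre-training. *Advances in Neural Information Processing Systems*, 34:18459–18473, 2021.

Peter Richtárik and Zhirayr Tovmasyan. Frank-Wolfe is approximate broximal gradient descent. *arXiv:2611.02942*, 2026.

Harshinder Singh, Neeraj Misra, Vladimir Hnizdo, Adam Fedorowicz, and Eugene Demchuk. Nearest neighbor estimates of entropy. *American Journal of Mathematical and Management Sciences*, 23(3–4):301–321, 2003.

## A APPENDIX

### A.1 PROOFS

#### A.1.1 PROOF OF PROPOSITION 2

*Proof.* Let $g=\nabla R(m_0)$ have its largest entry at $s$ and its smallest at $s'$. By concavity,

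$$\Delta_0\le\langle g,d^*-m_0\rangle\le g(s)-g(s')\le2B.$$

Let $m'\in K$ be $m_0$ with the entries $s$ and $s'$ exchanged. Symmetry gives $g(s')=\nabla R(m')(s)$. Hence $g(s)-g(s')\le\beta\|m_0-m'\|_\infty\le\beta$ by (2) and (1). Finally, the minimum of $2B$ and $\beta$ is at most their mean. $\square$

#### A.1.2 PROOF OF THEOREM 1

*Proof.* For $\tau=t+1+\lambda$ with $t\in\{0,\dots,T\}$ and $\lambda\in[0,1]$, put $v=d_{\pi_{t+1}}$ and

$$x(\tau)=\frac{d_{\pi_0}+\dots+d_{\pi_t}+\lambda v}{\tau}=m_t+\frac\lambda\tau\,(v-m_t).$$

This is a continuous, piecewise smooth path in $K$ from $x(1)=m_0$ to $x(T+2)=m_{T+1}$. By (1) and (3), $\|x-\hat m_t\|_\infty\le\varepsilon_{0,t}+\lambda/\tau$. Between integers we have $(\tau x)'=v$, that is, $\tau x'=v-x$. Therefore

$$\begin{aligned}
\frac{d}{d\tau}\Big(\tau\,[R(d^*)-R(x)]\Big)
&=R(d^*)-R(x)-\langle\nabla R(x),v-x\rangle\\
&\le\langle\nabla R(x),d^*-v\rangle &&\text{concavity}\\
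&=\langle\nabla R(\hat m_t),d^*-v\rangle+\langle\nabla R(x)-\nabla R(\hat m_t),d^*-v\rangle\\
&\le\varepsilon_{1,t}+2\beta\,(\varepsilon_{0,t}+\lambda/\tau) &&\text{Proposition 1, (2), (1).}
\end{aligned}$$

On each unit interval, $\int2\lambda/\tau\,d\tau\le\int d\tau/\tau$, because $(2\lambda-1)/\tau\le(2\lambda-1)/(t+\tfrac32)$ and the right side integrates to zero. Integrating over $[1,T+2]$ thus gives

$$(T+2)\,\Delta_{T+1}\le\Delta_0+\sum_{t=0}^T(\varepsilon_{1,t}+2\beta\varepsilon_{0,t})+\beta\ln(T+2).$$

This is the first inequality in (5). The second follows from Proposition 2, since $\tfrac12<\rho$. $\square$
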